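# THE CONVEX SETS OF METRICS THAT ACCELERATE THE PROXIMAL POINT ALGORITHM IN $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract** — We determine when a variable metric can accelerate the proximal point algorithm for all maximal monotone operators on $\mathbb R^d$ that have a zero. Resolvents are exact, the proximal parameter and the relaxation parameter (in $]0,2[$) are fixed, and the metrics, or their inverses, range over a compact convex set $\mathcal C$ of positive definite matrices. If the quadratic forms of $\mathcal C$ have a nontrivial common complex zero, no choice of metrics improves the classical worst-case order $n^{-1/2}$ of the residual, even when the operator is known. Otherwise, a feedback rule gives the optimal order $n^{-1}$ and a trajectory of finite length, with constants that depend on $d$, $\mathcal C$ and the parameters but not on the operator. In particular, the convex hull of $d-1$ metrics never accelerates the algorithm, while that of $d$ generic metrics does.

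Key words: proximal point algorithm, variable metric, acceleration, isotropic vector, finite length.
AMS Subject Classification: 47H05, 65K10.

**Résumé** — Nous montrons qu'un convexe compact de métriques sur $\mathbb R^d$ permet d'accélérer l'algorithme proximal exact, à paramètres fixes, pour tous les opérateurs maximaux monotones possédant un zéro, si et seulement si ses formes quadratiques n'ont aucun zéro complexe commun non trivial.

## 1. INTRODUCTION

Given a maximal monotone operator $T$ on $\mathbb R^d$, we are interested in the inclusion

$$0\in T\bar x, \tag{P}$$

whose solution set is denoted by $S$.

R. T. Rockafellar [19] proved in 1976 that the iterates of the resolvent $(I+\lambda T)^{-1}$ converge when $S\ne\emptyset$. He obtained the linear factor $a/\sqrt{a^2+\lambda^2}$ when $T^{-1}$ is Lipschitz continuous at $0$ with modulus $a$. In general the residual is $O(n^{-1/2})$ (H. Brézis and P.-L. Lions [5]), and this order is exact as soon as $d\ge2$ (G. Gu and J. Yang [10]).

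Variable metrics were introduced in the hope of doing better (J. F. Bonnans, J. C. Gilbert, C. Lemaréchal and C. Sagastizábal [3], J. V. Burke and M. Qian [6]). P. Alexandre, V. H. Nguyen and P. Tossings [1] combined them with a relaxation and a perturbation of $T$. Without errors or perturbation, and with constant parameters, their generalized proximal rule reads

$$y_n=(I+\lambda H_n^{-1}T)^{-1}x_{n-1},\qquad x_n=x_{n-1}+\vartheta\,(y_n-x_{n-1}). \tag{GPR}$$

The last theorem of [1] shows that a well chosen metric and relaxation solve a symmetric positive definite affine problem in one step. For general operators, however, [1] assumes $\sum\|H_n-H\|<+\infty$, and the variation of the metric contributes nothing to the rates. Summability conditions remain in the work of L. A. Parente, P. A. Lotito and M. V. Solodov [17], of P. L. Combettes and B. C. Vũ [7], and in recent work on learned metrics [21]. The adaptive metrics of J. Kwon [13] compete with the best fixed metric, at the unaccelerated order.

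The order $n^{-1}$ has meanwhile been reached by leaving (GPR). F. Lieder [14] and D. Kim [12] use an anchor or inertial terms, and J. Park and E. K. Ryu [18] give a matching lower bound. R. I. Boţ and D.-K. Nguyen [4] obtain $o(n^{-1})$. Restarts improve the linear rate [2], [18].

Here we ask what the metric can achieve by itself. In practice $H_n$ must belong to a set $\mathcal K$ for which the resolvent is computable, so the question is which sets $\mathcal K$ are useful. We answer it when $\mathcal K$, or the set of its inverses, is a compact convex set $\mathcal C$, with $\lambda>0$ and $0<\vartheta<2$ fixed. Everything depends on the system

$$\zeta^\top K\zeta=0,\quad\forall K\in\mathcal C,\qquad \zeta\in\mathbb C^d\setminus\{0\}. \tag{1.1}$$

★ If (1.1) has a solution, the worst-case order is no better than $n^{-1/2}$, however the metrics are chosen. There is even one operator, with one starting point, for which all admissible trajectories have infinite length.

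★ If (1.1) has no solution, a rule using only the directions of past steps gives, whenever $S\ne\emptyset$,

$$\sum_{n\ge1}\|x_n-x_{n-1}\|\le C\operatorname{dist}(x_0,S),\qquad \operatorname{dist}(0,Ty_n)\le \frac{C\operatorname{dist}(x_0,S)}{\lambda n}. \tag{1.2}$$

Under an error bound with modulus $a\ge\lambda$, the same rule has an asymptotic linear factor at most $1-c\lambda/a$, where a fixed metric only guarantees $1-O(\lambda^2/a^2)$.

The constants $C$ and $c$ do not depend on $T$ or $x_0$. Unlike those of [12] and [14], our $C$ depends on $d$, and the value given by the proof is very large. The result thus concerns orders of convergence, and we make no numerical claim. Errors and perturbations of $T$ are not treated.

The rule makes the metric slightly heavier along an earlier step, and revises it only after the direction has changed appreciably. Removing energy from an oscillation by switching a quadratic form is a known device in vibration control [16]. Penalizing an earlier direction recalls the space dilation of N. Z. Shor [20], in which the dilations accumulate. Our length estimate borrows the idea of averaging over directions from the theory of self-contracted curves (P. Manselli and C. Pucci [15], A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant [9]).

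Section 2 contains two tools, one algebraic and one geometric. Section 3 analyses the rule and Section 4 gives the lower bounds. The characterization is stated and proved in Section 5.

**Notations and conventions**

The Euclidean norm and the associated operator norm are written $\|\cdot\|$. The space $\mathbb S$ of real symmetric $d\times d$ matrices also carries the inner product $(A|B)=\operatorname{tr}AB$, with norm $|\cdot|$. A *metric* is a positive definite $H\in\mathbb S$, and $\|x\|_H^2=\langle Hx,x\rangle$. For a set $\mathcal K$ of metrics, $\mathcal K^{-1}$ is the set of their inverses. Along (GPR) we put

$$s_n=y_n-x_{n-1},\qquad w_n=-H_ns_n\in\lambda Ty_n,\qquad r_n=\operatorname{dist}(0,Ty_n)\le\|w_n\|/\lambda .$$

Unless otherwise stated, $\lambda>0$ and $0<\vartheta<2$. No metric can ensure convergence for $\vartheta=2$, since the normal cone to $\{0\}$ then gives $x_n=-x_{n-1}$.

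## 2. THE ALGEBRAIC AND GEOMETRIC TOOLS

**DEFINITION 2.1:** *A vector $\zeta\in\mathbb C^d\setminus\{0\}$ is* isotropic *for $\mathcal M\subset\mathbb S$ if $\zeta^\top M\zeta=0$ for every $M\in\mathcal M$ (transposition without conjugation).*

Write $\zeta=a+ib$ and let $W$ be the real $d\times2$ matrix with columns $a,b$. Isotropy means that

$$W^\top MW=\langle Ma,a\rangle\,I_2,\qquad\forall M\in\mathcal M. \tag{2.1}$$

If $\mathcal M$ contains a metric, (2.1) forces $W$ to have rank two. Hence a set of metrics has an isotropic vector exactly when their restrictions to some plane are all proportional.

Let $\mathcal L$ be a subspace of $\mathbb S$. For a unit vector $u$, let $Q(u)$ be the orthogonal projection of $uu^\top$ onto $\mathcal L$. Then

$$|Q(u)|\le1,\qquad |Q(u)-Q(u')|\le2\|u-u'\|,\qquad \langle Gu,u\rangle=(G|Q(u)),\quad\forall G\in\mathcal L. \tag{2.2}$$

**PROPOSITION 2.2:** *Assume that $\{I\}\cup\mathcal L$ has no isotropic vector. Then there is $\tau\in\,]0,1]$ such that every finite sequence of unit vectors $u_0,u_1,\dots$ with*

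$$\|u_{i+1}-u_i\|\le\tau\quad\text{and}\quad|Q(u_i)-Q(u_0)|\le4\tau,\qquad\forall i,$$

*satisfies $\|u_i-u_0\|\le1/4$ for every $i$.*

*Proof:*

1° *The fibres of $Q$ on the unit sphere are finite.*

Let $f_1,\dots,f_p$ be the quadratic forms associated with $I$ and with a basis of $\mathcal L$. Their only common complex zero is $0$. By Hilbert's Nullstellensatz, there is $N\geq2$ such that every monomial of degree $N$ can be written $\sum g_if_i$, with $g_i$ homogeneous of degree $N-2$.

On a fibre $X$, the $f_i$ are constant. Every monomial of degree at least $N$ therefore coincides on $X$ with a polynomial of lower degree, and the restrictions of polynomials to $X$ form a finite-dimensional space. Since polynomials interpolate arbitrary data on finite sets, $X$ is finite.

2° *The number $\tau$ exists.*

Otherwise there is a counterexample for each $\tau=1/k$. Its first vector $a_k$ may be assumed to converge to some $a$. Fix $t\in\,]0,1/4[$. The $k$-th sequence contains a vector whose distance to $a_k$ differs from $t$ by at most $1/k$. A cluster point $b$ of these vectors satisfies $\|b-a\|=t$ and $Q(b)=Q(a)$. As $t$ is arbitrary, this contradicts 1°. ■

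The second tool bounds the total amount by which the vertices of a polygonal line can protrude from the convex hulls of their successors.

**PROPOSITION 2.3:** *For every $\eta>0$ there is $C_\eta$, depending only on $\eta$ and $d$, with the following property. If points $p_0,\dots,p_N\in\mathbb R^d$, unit vectors $g_j$ and real numbers $b_j$ satisfy*

$$\langle g_j,p_j-p_l\rangle\ge b_j,\qquad 0\le j<l\le N,$$

*then*

$$\sum_{j<N}b_j\le\eta\sum_{j<N}\|p_{j+1}-p_j\|+C_\eta\operatorname{diam}\{p_0,\dots,p_N\}.$$

*Proof:* Deleting the indices $j<N$ with $b_j\le0$ neither decreases the left side nor increases the right side. So we assume all $b_j>0$.

For an interval of integers $B\subset\{0,\dots,N-1\}$, put

$$b(B)=\sum_{j\in B}b_j,\qquad L(B)=\sum_{j\in B}\|p_{j+1}-p_j\|,\qquad \Gamma(B)=\operatorname{conv}\big(\{0\}\cup\{g_j:j\in B\}\big),$$

$$\beta(B)=\max_{m\in B,\ g\in\Gamma(B)}\ \min_{l>\max B}\ \langle g,p_m-p_l\rangle,\qquad\beta(\emptyset)=0 .$$

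The function $\beta$ is nonnegative, nondecreasing for inclusion, and bounded by the diameter. Moreover $b_j\le\beta(B)$ for $j\in B$.

Call $B$ *$(k,\delta)$-flat* if all $g_j$, $j\in B$, lie within distance $\delta$ of one linear subspace of dimension $k$. We prove the following assertion by induction on $k\le d$.

$(A_k)$ *For every $\eta>0$ there are $\delta,C>0$, depending only on $k$ and $\eta$, such that $b(B)\le\eta L(B)+C\beta(B)$ for every $(k,\delta)$-flat interval $B$.*

Assertion $(A_0)$ holds with $\delta=1/2$, since only the empty interval is then flat. Assertion $(A_d)$ gives the proposition. Let $\delta',C'$ be supplied by $(A_{k-1})$ for $\eta/2$, and set

$$C''=C'+1,\qquad \mu=\min\Big\{\frac14,\frac{\eta}{16C''}\Big\},\qquad \gamma=\frac{(\mu\delta'/4)^k}{k!},\qquad \delta=\min\Big\{\frac{\delta'}2,\frac{\gamma\eta}{16C''}\Big\}.$$

Let $B$ be $(k,\delta)$-flat for a subspace $V$, and let $\Pi$ be the orthogonal projection onto $V$.

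1° *Subdivision.*

Going from left to right, cut from $B$ shortest intervals $B_1,\dots,B_r$ that are not $(k-1,\delta')$-flat, until the remainder, possibly empty, is $(k-1,\delta')$-flat. Apply $(A_{k-1})$ to the remainder and to each $B_i$ deprived of its last element. With $\beta_i=\beta(B_i)$, this gives

$$b(B)\le\frac\eta2L(B)+C'\beta(B)+C''\sum_i\beta_i .$$

Let $\mathcal I$ be the set of $i$ such that $\beta_i\ge4\mu L(B_i)$. By the choice of $\mu$,

$$b(B)\le\frac{3\eta}4L(B)+C'\beta(B)+C''\sum_{i\in\mathcal I}\beta_i. \tag{2.3}$$

We may assume $\mathcal I\neq\emptyset$.

2° *Each $B_i$, $i\in\mathcal I$, has many separating directions.*

Let $(m_i,h_i)$ attain the maximum defining $\beta_i$, and put

$$\Gamma_i=(1-\mu)h_i+\mu\Gamma(B_i)\subset\Gamma(B).$$

For $j\in B_i$ and $l>\max B_i$, we have $\langle g_j,p_{m_i}-p_l\rangle\ge b_j-\|p_{m_i}-p_j\|\ge-L(B_i)$. Hence

$$\langle h,p_{m_i}-p_l\rangle\ge(1-\mu)\beta_i-\mu L(B_i)\ge\beta_i/2,\qquad\forall h\in\Gamma_i,\ \forall l>\max B_i. \tag{2.4}$$

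Since $B_i$ is not $(k-1,\delta')$-flat and $\delta\le\delta'/2$, we can select successively $k$ of the vectors $\Pi g_j$, $j\in B_i$, each at distance more than $\delta'/2$ from the span of the preceding ones. So $\Pi\Gamma_i$ has $k$-dimensional volume at least $(\mu\delta'/2)^k/k!=2^k\gamma$.

3° *One direction serves for many intervals.*

All the $\Pi\Gamma_i$ lie in the unit ball of $V$, whose volume is at most $2^k$. By averaging, some point belongs to $\Pi\Gamma_i$ for indices $i_1<\dots<i_n$ of $\mathcal I$ such that

$$\sum_t\beta_{i_t}\ge\gamma\sum_{i\in\mathcal I}\beta_i .$$

Choose $h^t\in\Gamma_{i_t}$ projecting onto this point. As $\Gamma(B)$ lies within $\delta$ of $V$, we have $\|h^t-h^n\|\le2\delta$. Write $p^t=p_{m_{i_t}}$. For $l>\max B$, (2.4) gives

$$\langle h^n,p^1-p_l\rangle=\sum_{t<n}\langle h^n,p^t-p^{t+1}\rangle+\langle h^n,p^n-p_l\rangle\ge\frac12\sum_t\beta_{i_t}-2\delta L(B).$$

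Therefore $\sum_{i\in\mathcal I}\beta_i\le(2/\gamma)\big(\beta(B)+2\delta L(B)\big)$. Inserting this in (2.3) proves $(A_k)$ with $C=C'+2C''/\gamma$. ■

## 3. THE PROXIMAL POINT ALGORITHM WITH A LAGGING METRIC

In this section $\mathcal K$ is a set of metrics, not necessarily convex, and $\mathcal L$ is a subspace of $\mathbb S$. We assume throughout that

- (i) a map $\Phi$ sends a neighbourhood of $0$ in $\mathcal L$ into $\mathcal K$, with $\Phi(G)=I+G+o(|G|)$,
- (ii) $\{I\}\cup\mathcal L$ has no isotropic vector.

Take $\tau$ from Proposition 2.2. Then take $\varepsilon>0$ so small that, for all $Z\in\mathcal L$ with $|Z|\le1$, the matrix $\Phi(\varepsilon Z)$ is defined and

$$\varepsilon\le\frac{\vartheta(2-\vartheta)\tau^2}{700},\qquad \|\Phi(\varepsilon Z)-I-\varepsilon Z\|\le\frac{\varepsilon\tau^2}{16}. \tag{3.1}$$

Let $u_n=s_n/\|s_n\|$ be the direction of $x_n-x_{n-1}$. Starting from $Z_1=0$, we choose the metrics in (GPR) by the *lagging metric rule*

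$$H_n=\Phi(\varepsilon Z_n),\qquad Z_{n+1}=\begin{cases}Q(u_n)&\text{if }|Q(u_n)-Z_n|>\tau,\\ Z_n&\text{otherwise.}\end{cases} \tag{LMR}$$

If $s_n=0$, then $x_{n-1}\in S$ and the iterates no longer move. In that case we keep $Z_{n+1}=Z_n$.

*Remark 3.1:* For $\mathcal L=\mathbb S$ and $\Phi(G)=I+G$, the metrics after the first have the form $I+\varepsilon uu^\top$, where $u$ is the direction of an earlier step. The value $\tau=1/16$ is then valid in every dimension. This follows by induction along the sequence in Proposition 2.2, because $\|u-u'\|\le|uu^\top-u'u'^\top|$ when $\langle u,u'\rangle\ge0$.

We shall use the quantities

$$F_n=\|s_n\|_{H_n}\,e^{\varepsilon|Z_n|^2/4},\qquad q=e^{-\varepsilon\tau^2/8},\qquad\kappa=\tfrac12\min\{1,\vartheta\}.$$

Since $\|H_n-I\|\le2\varepsilon\le1/350$, we have

$$0.9\,F_n\le\|s_n\|\le1.1\,F_n,\qquad0.9\,F_n\le\|w_n\|\le1.1\,F_n. \tag{3.2}$$

An index $n$ is called *critical* if $Z_{n+1}\ne Z_n$ or $\|s_{n+1}-s_n\|>\frac\tau2\|s_n\|$. The next two results show that each critical index reduces $F_n$ by a fixed factor, and that the motion is nearly straight between critical indices.

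**PROPOSITION 3.2:** *The sequence $\{F_n\}$ is nonincreasing, and $F_{n+1}\le qF_n$ whenever $n$ is critical.*

*Proof:* We may assume $s_n\ne0$. Put

$$E_n=\|s_n\|_{H_n}^2,\qquad h=s_{n+1}-s_n,\qquad\Delta=H_{n+1}-H_n,\qquad\nu=(2-\vartheta)/\vartheta .$$

Let $\chi=1$ if $Z_{n+1}\neq Z_n$ and $\chi=0$ otherwise, so that $\|\Delta\|\le4\varepsilon\chi$.

We have $y_{n+1}-y_n=\vartheta s_n+h$ and $w_n-w_{n+1}=H_{n+1}h+\Delta s_n$. Monotonicity gives

$$\langle H_{n+1}h+\Delta s_n,\ \vartheta s_n+h\rangle\le0 .$$

Multiply by $2/\vartheta$ and use the identity

$$2\langle H_{n+1}h,s_n\rangle=E_{n+1}-E_n-\langle\Delta s_n,s_n\rangle-\|h\|_{H_{n+1}}^2 .$$

This yields

$$E_{n+1}\le E_n-\langle\Delta s_n,s_n\rangle-\nu\|h\|^2_{H_{n+1}}-\frac2\vartheta\langle\Delta s_n,h\rangle .$$

The last term is at most $\frac\nu4\|h\|^2+\frac{64\varepsilon^2\chi}{\vartheta(2-\vartheta)}\|s_n\|^2$. Also $\big|\,\|s_n\|^2/E_n-1\big|\le3\varepsilon$. Hence

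$$\frac{E_{n+1}}{E_n}\le1-\langle\Delta u_n,u_n\rangle+\frac{84\,\varepsilon^2\chi}{\vartheta(2-\vartheta)}-\frac\nu2\frac{\|h\|^2}{\|s_n\|^2}. \tag{3.3}$$

If $\chi=1$, then $Z_{n+1}=Q(u_n)$ and $|Z_{n+1}-Z_n|>\tau$. By (2.2) and (3.1),

$$\langle\Delta u_n,u_n\rangle\ge\varepsilon\,(Z_{n+1}-Z_n\,|\,Z_{n+1})-\frac{\varepsilon\tau^2}8\ge\frac\varepsilon2\big(|Z_{n+1}|^2-|Z_n|^2\big)+\frac{3\varepsilon\tau^2}8 .$$

The term in $\varepsilon^2$ in (3.3) is at most $\varepsilon\tau^2\chi/8$. Using $1+t\le e^t$, we obtain, for both values of $\chi$,

$$F_{n+1}^2\le F_n^2\exp\Big(-\frac{\varepsilon\tau^2}4\chi-\frac\nu2\frac{\|h\|^2}{\|s_n\|^2}\Big).$$

Both assertions follow, since (3.1) implies $\varepsilon\le\nu/2$. ■

**LEMMA 3.3:** *Let $m\le n$ and $s_m\ne0$, and assume that none of $m,\dots,n-1$ is critical. Then $g=w_n/\|w_n\|$ satisfies*

$$\langle g,x_{m-1}-y_n\rangle\ge\kappa\sum_{i=m}^n\|s_i\|. \tag{3.4}$$

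*If $S\ne\emptyset$, we also have*

$$\kappa\sum_{i=m}^n\|s_i\|\le\operatorname{dist}(x_{m-1},S). \tag{3.5}$$

*Proof:* For $m\le i<n$ we have $s_{i+1}\ne0$, $|Q(u_i)-Z_m|\le\tau$, and

$$\|u_{i+1}-u_i\|\le2\|s_{i+1}-s_i\|/\|s_i\|\le\tau .$$

By (2.2), $|Q(u_i)-Q(u_m)|\le4\tau$ for $m\le i\le n$. Proposition 2.2 gives $\|u_i-u_n\|\le1/2$, that is, $\langle u_i,u_n\rangle\ge7/8$. As $\|H_n-I\|\le1/350$, it follows that $\langle-g,u_i\rangle\ge1/2$.

Now $y_n-x_{m-1}=\vartheta\sum_{i=m}^{n-1}s_i+s_n$, which proves (3.4). Inequality (3.5) follows because $\langle g,y_n-z\rangle\ge0$ for every $z\in S$. ■

The metrics may have infinite total variation, so the usual Fejér argument does not even show that $\{x_n\}$ is bounded. Proposition 2.3 takes its place.

**THEOREM 3.4:** *Assume that (P) has a solution and that (i), (ii) and (3.1) hold. Then the sequence generated by (GPR) and (LMR) converges to a point $\bar x\in S$. Moreover, there is $C$, depending only on $d,\vartheta,\tau,\varepsilon$, such that*

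$$\sum_{i>k}\|x_i-x_{i-1}\|\le C\operatorname{dist}(x_k,S),\qquad \lambda r_n\le\|w_n\|\le\frac{C\operatorname{dist}(x_k,S)}{n-k} \tag{3.6}$$

*for $0\le k<n$. In particular, $\sum r_n<+\infty$ and $r_n=o(1/n)$.*

*Proof:* Fix $k$ with $D=\operatorname{dist}(x_k,S)>0$, the case $D=0$ being trivial. After a translation, $0\in S$ and $\|x_k\|=D$. Fix also $N>k$ with $s_N\ne0$.

Cut $\{k+1,\dots,N\}$ after each critical index. This produces consecutive intervals $I_0,\dots,I_J$. If $I_j=\{m,\dots,n\}$, put

$$a_j=x_{m-1},\qquad c_j=y_n,\qquad g_j=\frac{w_n}{\|w_n\|},\qquad\ell_j=\sum_{i\in I_j}\|s_i\|.$$

Then $\|a_{j+1}-a_j\|\le2\ell_j$. By (3.4) and $0\in S$,

$$\langle g_j,a_j\rangle-\kappa\ell_j\ge\langle g_j,c_j\rangle\ge0. \tag{3.7}$$

We proceed in four steps.

1° *For $j<l\le J$, we have*

$$\langle g_j,a_l-c_j\rangle\le4q^{\,l-j}\sum_{i=j}^l\ell_i. \tag{3.8}$$

Let $n$ be the last index of $I_j$ and $m$ the first index of $I_l$. There are $l-j$ critical indices in $\{n,\dots,m-1\}$. By Proposition 3.2 and (3.2),

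$$\|w_m\|\le2q^{\,l-j}\|w_n\|,\qquad\|s_m\|\le2q^{\,l-j}\ell_j .$$

Monotonicity gives $\langle w_n,y_m-y_n\rangle\le\langle w_m,y_m-y_n\rangle$, hence

$$\langle g_j,y_m-c_j\rangle\le2q^{\,l-j}\|y_m-y_n\|.$$

Furthermore $y_m-y_n=(\vartheta-1)s_n+(x_{m-1}-x_n)+s_m$ has norm at most $\ell_j+2\sum_{j<i<l}\ell_i+\ell_l$. Since $a_l=y_m-s_m$, (3.8) follows.

2° *Rescaling into the unit ball.*

Put

$$R_j=D+2\sum_{i<j}\ell_i,\qquad p_j=\frac{a_j}{R_j},\qquad\sigma_j=\frac{\ell_j}{R_j},\qquad\Sigma=\sum_{j=0}^J\sigma_j .$$

Then $\|p_j\|\le1$ and

$$\|p_{j+1}-p_j\|\le\frac{\|a_{j+1}-a_j\|}{R_{j+1}}+\frac{R_{j+1}-R_j}{R_{j+1}}\le4\sigma_j .$$

Divide (3.8) by $R_l$. As $\{R_j\}$ increases, (3.7) gives

$$\frac{\langle g_j,c_j\rangle}{R_l}\le\frac{\langle g_j,c_j\rangle}{R_j}\le\langle g_j,p_j\rangle-\kappa\sigma_j .$$

We deduce that

$$\langle g_j,p_j-p_l\rangle\ge\kappa\sigma_j-4q^{\,l-j}\sum_{i=j}^l\sigma_i\quad(j<l),\qquad\langle g_j,p_j\rangle\ge\kappa\sigma_j. \tag{3.9}$$

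3° *The sum $\Sigma$ is bounded independently of $T$, $x_0$, $k$ and $N$.*

Choose an integer $M\geq 1$ with $4q^{M/2}\le\kappa(1-\sqrt q)/4$, and set

$$e_j=4q^{M/2}\sum_{i=j}^Jq^{(i-j)/2}\sigma_i,\qquad\text{so that}\qquad\sum_je_j\le\frac\kappa4\Sigma .$$

If $l\ge j+M$ and $j\le i\le l$, then $q^{\,l-j}\le q^{M/2}q^{(i-j)/2}$. So (3.9) gives

$$\langle g_j,p_j-p_l\rangle\ge\kappa\sigma_j-e_j,\qquad l\ge j+M .$$

For each residue class modulo $M$, list the points $p_j$ of that class in order and append the origin. The resulting polygonal line has length at most $4\Sigma+1$ and diameter at most $2$. Proposition 2.3 applies to it with $b_j=\kappa\sigma_j-e_j$. Taking $\eta=\kappa/(16M)$ and adding over the classes, we get

$$\frac{3\kappa}4\Sigma\le\frac\kappa{16}(4\Sigma+1)+2MC_\eta .$$

Thus $\Sigma\le\Sigma^*:=\frac18+4MC_\eta/\kappa$.

4° *Conclusion.*

We have

$$2\sum_{i=k+1}^N\|s_i\|\le R_{J+1}=D\prod_j(1+2\sigma_j)\le De^{2\Sigma^*}.$$

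As $N$ is arbitrary, the first inequality of (3.6) holds. The second follows from (3.2) and $(n-k)F_n\le\sum_{i=k+1}^nF_i$.

Thus $x_n$ and $y_n$ have a common limit $\bar x$, and $w_n\to0$. The graph of $T$ is closed, so $\bar x\in S$. The summability of $r_n$ follows from (3.2), and the choice $k=\lfloor n/2\rfloor$ gives $nr_n\to0$. ■

The rule also takes advantage of error bounds, without knowing their constants.

**THEOREM 3.5:** *Under the hypotheses of Theorem 3.4, assume that, for some $a>0$ and $\gamma\in\,]0,1]$,*

$$\operatorname{dist}(y,S)\le a\operatorname{dist}(0,Ty)^\gamma\quad\text{for all $y$ near }\bar x.$$

*If $\gamma<1$, then $\|x_n-\bar x\|=O(n^{-\gamma/(1-\gamma)})$. If $\gamma=1$, then*

$$\limsup_{n\to+\infty}\|x_n-\bar x\|^{1/n}\le\exp\Big(-\frac{\kappa\varepsilon\tau^2}{16}\cdot\frac{\lambda}{\lambda+a}\Big). \tag{3.10}$$

*Proof:* By (3.2), $\|x_n-\bar x\|\le2.2\sum_{i>n}F_i$, so it is enough to estimate $F_n$.

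Let $\gamma<1$. For large $n$, $\operatorname{dist}(x_n,S)\le\|s_n\|+ar_n^\gamma=O(F_n^\gamma)$. By (3.6), $F_{2n}\le C'F_n^\gamma/n$. The numbers $\varphi_l=2^{l/(1-\gamma)}F_{2^l}$ then satisfy $\varphi_{l+1}\le C''\varphi_l^\gamma$ for large $l$, and so are bounded. As $\{F_n\}$ is nonincreasing, $F_n=O(n^{-1/(1-\gamma)})$.

Let $\gamma=1$ and $L=\lfloor2(1+a/\lambda)/\kappa\rfloor$. For large $m$,

$$\operatorname{dist}(x_{m-1},S)\le\|s_m\|+ar_m\le1.1\,(1+a/\lambda)F_m .$$

If $F_{m+L}>qF_m$, none of $m,\dots,m+L-1$ is critical. Then (3.5) gives $0.9\,q\kappa(L+1)\le1.1\,(1+a/\lambda)$, which is false because $q>0.99$. Hence $F_{m+L}\le qF_m$ for all large $m$, and (3.10) follows. ■

*Remark 3.6:* The constant of Proposition 2.3 does not appear in (3.10). For the metrics of Remark 3.1, this factor is therefore independent of $d$.

*Remark 3.7:* The metric changes rarely. Let $0<t<1$. By Proposition 3.2 and (3.2), as long as $\|w_n\|>t\|w_1\|$, it has changed at most $8\varepsilon^{-1}\tau^{-2}\log(2/t)$ times.

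## 4. THE LOWER BOUNDS

An isotropic vector will reduce (GPR) to a planar algorithm with scalar metrics, which we study first. Identify $\mathbb R^2$ with $\mathbb C$. An *orbit* of a maximal monotone operator $A$ on $\mathbb C$ is a sequence such that $\xi_0=1$ and

$$\xi_{n-1}=\eta_n+\mu_nv_n,\qquad v_n\in A\eta_n,\qquad\xi_n=\xi_{n-1}-\vartheta_n\mu_nv_n,$$

for arbitrary $\mu_n\in\,]0,1]$ and $\vartheta_n\in\,]0,2]$.

**LEMMA 4.1:**

- (a) *If $A\eta=i\omega\eta$ with $\omega>0$, every orbit satisfies $|\eta_n|\ge e^{-n\omega^2/2}$.*
- (b) *There are a maximal monotone $A$ with $A^{-1}0=\{0\}$ and integers $N_k\to+\infty$ such that every orbit satisfies*
$$\operatorname{dist}(0,A\eta_n)\ge\frac{k}{\sqrt{N_k}\,\log N_k},\qquad\forall k\geq1,\ \forall n\le N_k .$$

*Proof:* In (a), $v_n$ is orthogonal to $\eta_n$. So $|\xi_{n-1}|^2\le(1+\omega^2)|\eta_n|^2$ and $|\xi_n|\ge|\eta_n|$, which gives the result. We prove (b) in three steps.

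1° *Construction of $A$.*

Start from $N_0=4$ and $\rho_1=1$, and write $\omega_k=1/(5\sqrt{N_k})$. For $k\ge1$, choose successively $N_k\ge4N_{k-1}$ with $\rho_k\log N_k\ge25k$, and put $\rho_{k+1}=\omega_k\rho_k$. Define

$$B_0v=\frac v{i\omega_0},\qquad B_kv=\frac{v}{\sqrt{(|v|^2/\rho_k^2-\omega_k^2)_+}+i\omega_k}\quad(k\ge1).$$

For $k\ge1$, $B_k$ is the inverse of the sum of $i\omega_kI$ and the normal cone to the disc of radius $\rho_k$ centred at $0$. It is monotone and continuous, and $|B_kv|=\min\{|v|/\omega_k,\rho_k\}$.

Since $\sum\rho_k<+\infty$, the map $B=\sum_{k\ge0}B_k$ is monotone and continuous on $\mathbb C$, hence maximal monotone. We take $A=B^{-1}$.

2° *Estimates for $v\in A\eta$.*

For $v\neq0$, all the quotients $B_kv/v$ lie in the same closed quadrant. So $|\eta|\ge|B_kv|$ for every $k$, and in particular $|v|\le|\eta|/10$.

Let $k\ge1$. If $|\eta|<\rho_k$, then $|v|<\omega_j\rho_j$ for $1\le j\le k$, so $B_0v,\dots,B_kv$ are orthogonal to $v$. As $\sum_{j>k}\rho_j\le2\omega_k\rho_k$, we obtain

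$$|\eta|<\rho_k\ \Rightarrow\ |v|\le\omega_k\rho_k\ \text{ and }\ \langle v,\eta\rangle\le2\omega_k^2\rho_k^2. \tag{4.1}$$

In all cases, $|\eta|\le|v|\sum_{j\le k}\omega_j^{-1}+2\omega_k\rho_k\le2|v|/\omega_k+\rho_k/10$. Hence

$$|\eta|\ge\rho_k/2\ \Rightarrow\ |v|\ge\omega_k\rho_k/5. \tag{4.2}$$

3° *Estimates for an orbit.*

We have $|\xi_n-\eta_n|\le|v_n|\le|\eta_n|/10$ and

$$|\xi_{n-1}|^2-|\xi_n|^2\le4\langle v_n,\eta_n\rangle+|v_n|^2 .$$

If $|\eta_n|\ge\rho_k$, then $|\xi_n|\ge0.9\rho_k$. Otherwise, by (4.1), step $n$ decreases $|\xi|^2$ by at most $9\omega_k^2\rho_k^2$. By induction,

$$|\xi_n|^2\ge(0.81-9n\omega_k^2)\rho_k^2 .$$

For $n\le N_k$, this gives $|\xi_n|^2\ge0.45\rho_k^2$, and so $|\eta_n|\ge\rho_k/2$. By (4.2), $\operatorname{dist}(0,A\eta_n)\ge\rho_k/(25\sqrt{N_k})$. The choice of $N_k$ completes the proof. ■

**THEOREM 4.2:** *Let $\mathcal K$ be a nonempty set of metrics such that*

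- (i) *$K\succeq\alpha I$ for some $\alpha>0$ and all $K\in\mathcal K$,*
- (ii) *$\mathcal K$ or $\mathcal K^{-1}$ has an isotropic vector.*

*Allow in (GPR) any metrics $H_n\in\mathcal K$ and any parameters $\lambda_n\in\,]0,\lambda]$, $\vartheta_n\in\,]0,2]$. There are $c>0$ and $x_0$ with the following properties.*

- (a) *For every $\omega>0$, there is a maximal monotone $T$ with linear graph such that $x_0\notin S$, $\operatorname{dist}(0,Ty)\ge c\,\omega\operatorname{dist}(y,S)$ for all $y$, and all these choices give*
$$\operatorname{dist}(y_n,S)\ge c\,e^{-n\omega^2/2}\operatorname{dist}(x_0,S).$$
*For $\omega=N^{-1/2}$, it follows that $\min_{n\le N}r_n\ge c^2\operatorname{dist}(x_0,S)/\sqrt{eN}$.*
- (b) *There is a maximal monotone $T$ with $S\ne\emptyset$ for which all these choices give*
$$\min_{n\le N}r_n\ge\frac1{\sqrt N\log N}\quad\text{for infinitely many }N.$$

*Proof:* Take $W$ as in (2.1), scaled so that its first column is a unit vector. Let $A$ be one of the operators of Lemma 4.1.

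★ If the vector is isotropic for $\mathcal K$, then $W^\top H_nW=m_nI_2$ with $m_n\ge\alpha$. Define $T$, with domain in the range of $W$, by

$$T(W\eta)=\{v\in\mathbb R^d:\ W^\top v\in(\alpha/\lambda)A\eta\}, \tag{4.3}$$

and take $x_0=W\xi_0$. Then $x_n=W\xi_n$ and $y_n=W\eta_n$ for some $\xi_n,\eta_n$. Applying $W^\top$ to $H_n(x_{n-1}-y_n)\in\lambda_nTy_n$ shows that these form an orbit, with $\mu_n=\alpha\lambda_n/(\lambda m_n)\le1$. Here $S=\{0\}$.

★ If the vector is isotropic for $\mathcal K^{-1}$, then $W^\top H_n^{-1}W=m_nI_2$ with $m_n\le1/\alpha$. Put $T=(\alpha/\lambda)WAW^\top$ and choose $x_0$ with $W^\top x_0=\xi_0$. Then $\xi_n=W^\top x_n$ and $\eta_n=W^\top y_n$ form an orbit, with $\mu_n=\alpha m_n\lambda_n/\lambda\le1$. Here $S=\ker W^\top$.

In suitable dual bases, $T$ is the product of $(\alpha/\lambda)A$ with the normal cone to $\{0\}$ in the first case, and with the zero operator in the second. So it is maximal monotone.

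Let $\eta$ be the planar point attached to $y$ as above. Then $\operatorname{dist}(y,S)$ is comparable with $|\eta|$, and $\operatorname{dist}(0,Ty)$ is at least a constant times $\operatorname{dist}(0,A\eta)$. The constants depend only on $W,\alpha,\lambda$. Lemma 4.1 now gives both statements. ■

Whatever the set of metrics, two features of (LMR) cannot be avoided: its dependence on the iterates and its unbounded variation.

**PROPOSITION 4.3:** *Let $d\ge2$, $N\geq1$, $0<\alpha\le\bar\alpha$ and $c=(\alpha/\lambda)\sqrt{\alpha/(e\bar\alpha)}$. There is a maximal monotone $T$, with a plane as domain and with $S=\{0\}$, such that the following holds for metrics satisfying $\alpha I\preceq H_n\preceq\bar\alpha I$.*

- (a) *If $H_1,\dots,H_N$ are fixed in advance, some $x_0\ne0$ gives $r_N\ge c\|x_0\|/\sqrt N$.*
- (b) *For every $x_0$ in the plane and every choice of metrics,*
$$r_N\ge\frac{c\,\|x_0\|}{\sqrt N}\exp\Big(-\frac1{2\alpha}\sum_{n<N}\|H_{n+1}-H_n\|\Big).$$

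*Proof:* Use (4.3) with any $W$ having orthonormal columns and with $A=\Omega/\sqrt N$, where $\Omega$ is the rotation through a right angle. With $h_n=W^\top H_nW$, we get

$$\xi_{n-1}=\eta_n+\frac\alpha{\sqrt N}h_n^{-1}\Omega\eta_n,\qquad r_N=\frac{\alpha|\eta_N|}{\lambda\sqrt N}.$$

For the metric $h_n$, the map $h_n^{-1}\Omega$ is skew and multiplies norms by $(\det h_n)^{-1/2}\le1/\alpha$. So $\xi_{n-1}\mapsto\eta_n$ and $\xi_{n-1}\mapsto\xi_n$ are similarities for $h_n$, with squared ratio at least $e^{-1/N}$.

In case (a), the linear map $\xi_0\mapsto\eta_N$ has determinant at least $e^{-1}$, hence norm at least $e^{-1/2}$. For (b), combine the ratios with

$$\|\xi\|^2_{h_n}\le\big(1+\|H_{n+1}-H_n\|/\alpha\big)\|\xi\|^2_{h_{n+1}}.\qquad ■$$

*Remark 4.4:* By (b), a fixed bound on $\sum\|H_n-H\|$ rules out any improvement of the worst-case order. Reaching the order $N^{-1}$ requires a variation of order at least $\log N$, to be compared with Remark 3.7.

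*Remark 4.5:* The uniform order $n^{-1}$ is optimal for (GPR) with $H_n\succeq\alpha I$. Take $T=\beta\,\partial\|\cdot\|$ with $\beta=\alpha\|x_0\|/(4\lambda N)>0$. Then $\|s_n\|\le\|x_0\|/(4N)$, so $y_n\ne0$ and $r_n=\beta$ for all $n\le N$.

## 5. THE ALGORITHM ASSOCIATED WITH A CONVEX SET OF METRICS

Under convexity, the results of Sections 3 and 4 cover all cases.

**THEOREM 5.1:** *Assume that*

- (i) *$\mathcal C$ is a nonempty compact convex set of metrics on $\mathbb R^d$,*
- (ii) *$\mathcal K=\mathcal C$ or $\mathcal K=\mathcal C^{-1}$,*
- (iii) *$\lambda>0$ and $0<\vartheta<2$.*

*Let $T$ range over the maximal monotone operators having a zero. The following assertions about (GPR) are equivalent.*

- (a) *$\mathcal C$ has no isotropic vector.*
- (b) *There are a constant $C$ and a rule selecting $H_n\in\mathcal K$ from $x_0,\dots,x_{n-1}$ alone, such that (1.2) holds for all $T$, $x_0$ and $n$.*
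- (c) *For all $T$ and $x_0$, some sequence $\{H_n\}\subset\mathcal K$ gives $\sum\|x_n-x_{n-1}\|<+\infty$.*
- (d) *For all $T$ and $x_0$, some sequence $\{H_n\}\subset\mathcal K$ gives $r_n=O(n^{-p})$ for some $p>1/2$.*

*Proof:* Assume (a). Choose $H\in\mathcal K$ so that $H$, in the case $\mathcal K=\mathcal C$, or $H^{-1}$, in the case $\mathcal K=\mathcal C^{-1}$, lies in the relative interior of $\mathcal C$. The substitution

$$x\mapsto H^{1/2}x,\qquad T\mapsto H^{-1/2}TH^{-1/2},\qquad H_n\mapsto H^{-1/2}H_nH^{-1/2}$$

preserves (GPR) and changes distances and residuals by bounded factors. It acts on $\mathcal C$ by a congruence, so it also preserves (i) and (a). We may therefore assume $H=I$.

Let $\mathcal L$ be the subspace parallel to the affine hull of $\mathcal C$. The set $\{I\}\cup\mathcal L$ has the same span as $\mathcal C$, so it has no isotropic vector. Hypothesis (i) of Section 3 holds with $\Phi(G)=I+G$ if $\mathcal K=\mathcal C$, and with $\Phi(G)=(I-G)^{-1}$ if $\mathcal K=\mathcal C^{-1}$. Theorem 3.4 gives (b).

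Clearly (b) implies (c) and (d).

If (a) fails, take $T$ and $x_0$ from Theorem 4.2 (b). They contradict (d). They also give $\sum r_n=+\infty$ for every choice of metrics. Since $\mathcal K$ is bounded and $r_n\le\|H_n\|\,\|x_n-x_{n-1}\|/(\lambda\vartheta)$, they contradict (c) as well. ■

Condition (a) depends only on the linear span of $\mathcal C$. The amplitude allowed to the metrics may thus be arbitrarily small, but the number of independent directions cannot.

**COROLLARY 5.2:** *If $\mathcal C$ spans a subspace of $\mathbb S$ of dimension at most $d-1$, the assertions of Theorem 5.1 are false. They are true for the convex hull of almost every $d$-tuple of metrics.*

*Proof:* Any $d-1$ quadratic forms in $d$ variables have a nontrivial common complex zero, by the projective dimension theorem ([11], Theorem I.7.2).

For $d$ forms, such a zero exists exactly when their resultant vanishes ([8], Chapter 3, Theorem 2.3). The resultant is a nonzero polynomial in the coefficients, so its real zero set has Lebesgue measure zero. ■

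**COROLLARY 5.3:** *Let $0<\delta<1$, let $\mathcal M$ be a subspace of $\mathbb S$ containing $I$, and let $\mathcal C=\{K\in\mathcal M:\|K-I\|\le\delta\}$. The assertions of Theorem 5.1 are*

- (a) *true if $\mathcal M$ is the space of diagonal matrices, or of symmetric Toeplitz matrices,*
- (b) *false if $\mathcal M$ is the space of symmetric circulant matrices and $d\ge3$, or if all its elements are scalar on a common block of at least two coordinates.*

*Proof:* Suppose $\zeta^\top M\zeta=0$ for all $M\in\mathcal M$. For diagonal matrices, this gives $\zeta_j^2=0$ for all $j$. For Toeplitz matrices, it gives $\sum_j\zeta_j\zeta_{j+l}=0$ for all $l\ge0$. The polynomial $f(t)=\sum_j\zeta_jt^j$ then satisfies $f(t)f(1/t)=0$ identically, so again $\zeta=0$.

The vector $\zeta_j=e^{2\pi ij/d}$ is an eigenvector of every circulant matrix, and $\zeta^\top\zeta=0$ when $d\ge3$. In the block case, take $\zeta$ with entries $1$ and $i$ in two coordinates of the block and $0$ elsewhere. ■

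*Remark 5.4:* When neither $\mathcal K$ nor $\mathcal K^{-1}$ is convex, Theorem 3.4 still gives a sufficient condition for acceleration, and Theorem 4.2 a necessary one for metrics bounded below. We do not know an exact criterion in that generality, in particular for finite sets of metrics.
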